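# The Minimax Cost of Transfer Learning with Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When source labels are noisy and target labels are absent, an invariant representation and the target label distribution can be estimated by minimizing a denoising maximum mean discrepancy (MMD). For a fixed representation, Yu et al. (2017) bounded the excess loss at the rate $m^{-1/4}+n^{-1/4}$, given $m$ source and $n$ target examples. In this paper, we find the optimal rates for the Gaussian kernel, linear representations, and every known invertible transition matrix. The noise enters through the Gaussian width $\omega$ and the radius $\nu$ of the rescaled columns of the inverse matrix. Suppose the best loss is at most $r^2$. Up to universal constants and truncation at 1, the minimax excess loss is (1) $r\omega/\sqrt m+\omega^2/m+1/n$ for a fixed representation; (2) $r\varepsilon+\varepsilon^2$, with $\varepsilon=(\omega+\nu\sqrt d)/\sqrt m+\sqrt{d/n}$, for a learned projection from $d$ to $d'\le d/2$ dimensions. In the second setting, estimating the target label distribution under a small identification margin $\kappa$ requires $m\gtrsim\nu^2d/\kappa^2$ and $n\gtrsim d/\kappa^2$. These sizes suffice when there are at most $e^d$ classes. A global minimizer of the original objective attains all the upper bounds.

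## 1 Introduction

In generalized target shift [2, 3], both the label distribution and the class-conditional distributions change between a labeled source domain and an unlabeled target domain. Transfer relies on a representation $W^\top X$ whose distribution given the label is the same in both domains. One searches for $W$, together with class weights $\alpha$, by matching the reweighted source distribution to the target distribution.

Yu et al. [1] studied this problem when a transition matrix $Q$ corrupts the source labels. Their Denoising Conditional Invariant Component (DCIC) method inserts $Q^{-1}$ into the MMD loss. With $c$ classes and a fixed $W$, their Theorem 2 gives an excess loss of order
$$\Lambda^2c^{1/4}\,(m^{-1/4}+n^{-1/4}) \tag{1}$$
at a fixed confidence level, where $\Lambda$ bounds the denoising weights.

This leaves three questions. (1) What is the correct dependence on the sample sizes and on $Q$, and does inverting $Q$ waste information? (2) What does it cost to learn $W$, which the analysis holds fixed? (3) Theorem 1 of [1] gives conditions under which exact matching identifies the target label distribution. How many examples does this identification take?

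We answer these questions for the linear model with a Gaussian kernel and known $Q$. Our main results are lower bounds that hold for all estimators and for each invertible $Q$ separately. For the excess loss, they match the risk of DCIC up to universal constants at all sample sizes, both for fixed $W$ and for learned $W$ with $d'\le d/2$ columns. For the label distribution, they give the sample complexity when also $d\ge\log c$ and the identification margin is small relative to the desired accuracy.

In particular, the cost of noise and the cost of learning the representation multiply, giving $\nu^2d$, and the number of components $d'$ plays no role. The singular values of $Q$ do not determine the cost: matrices with identical spectra can require sample sizes that differ by a factor of order $c$.

## 2 Related Work

### 2.1 Limits of Learning with Label Noise

Unbiased correction by inverting the noise appears in [4]. Van Rooyen and Williamson [5] give upper bounds through a norm of the inverse and lower bounds through a contraction coefficient of the channel. These need not match for a general matrix. The minimax results of [6, 7] concern classification without a learned cross-domain representation.

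### 2.2 Class Prior Estimation and Learned Kernels

For clean labels and fixed features, MMD estimates of class priors are analyzed in [8, 9]. The closest result is that of Dussap et al. [9], whose upper bound already contains a slower source term under misspecification. Our deterministic argument for fixed $W$ is in the same spirit. Lower bounds are known for label shift with clean labels [10, 11] and for estimating the value of an MMD [12]. They involve neither $Q$ nor an unknown $W$.

Uniform bounds over kernels and representations are developed in [13, 14, 15]. Our auxiliary Lemma A.2 combines the chaos method of [14] with Schoenberg's representation of radial kernels [16].

The lower bounds also borrow known techniques. The integration by parts in Appendix B follows the van Trees inequality and the score attack [17]. The hidden signs in Appendices C and D follow the censored block model [18], and Appendix D uses Ingster's second moment method. A dimension cost for a hidden subspace also arises in the spiked transport model [19].

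## 3 The Complexity of Label Noise

Let $c\ge2$. The source has class priors $p_j>0$ and class-conditional distributions $P_j$ on $\mathbb R^d$. Independently of $X$, label $j$ is reported as $k$ with probability $Q_{jk}$, where $Q$ is invertible. Thus
$$S_k:=P(X\in\cdot\,,\hat Y=k)=\sum_jp_jQ_{jk}P_j,\qquad q_k:=\sum_jp_jQ_{jk}>0 .$$
We observe $m$ i.i.d. source pairs $(x_i,\hat y_i)$ and, independently, $n$ i.i.d. points $x_i^T$ from the target distribution $P^T$. We treat $Q$ and $p$ as known, and return to this in Section 4.4.

The denoising weights of [1] are $G_{kj}=(Q^{-1})_{kj}/p_j$. They satisfy $\sum_kG_{kj}S_k=P_j$. Define
$$t_j=(\sqrt{q_k}\,G_{kj})_{k=1}^c,\qquad \omega=\mathbb E\max_j\langle g,t_j\rangle,\qquad \nu=\max_j\|t_j\| .$$
Throughout, $g$ is a standard Gaussian vector. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. We have $\nu/4\le\omega\le\nu\sqrt{2\log c}$ by Lemma A.1, and $\nu\le\Lambda=\max|G_{kj}|$.

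These vectors matter for every estimator because $Q^{-1}Q=I$ gives
$$\sum_jp_jQ_{jk}\,t_j=\sqrt{q_k}\,e_k . \tag{2}$$
Let $F$ be a signed measure of total mass zero. By (2), adding $\langle z,t_j\rangle F$ to each $P_j$ adds $\sqrt{q_k}z_kF$ to $S_k$. So $\|z\|$ controls how visible a perturbation is in the noisy data, while $\langle z,t_j\rangle$ controls its effect on the clean classes.

In the following examples $p$ is uniform and $Q$ is doubly stochastic, so $t_j=\sqrt c\,Q^{-1}e_j$.

**Symmetric noise.** Let $Q=aI+(1-a)\mathbf 1\mathbf 1^\top/c$ with $0<a\le1$. Then $Q^{-1}e_j=\mathbf 1/c+(e_j-\mathbf 1/c)/a$. Hence $\nu^2\asymp c/a^2$ and $\omega^2\asymp(c\log c)/a^2$.

**Cyclic flips.** Let $c$ be even, let $\Pi$ be the cyclic shift, and let $Q=(1-\rho)I+\rho\Pi$ with $a=1-2\rho\in[1/c,1]$. With $x=\rho/(1-\rho)$,
$$Q^{-1}=\frac{\sum_{i=0}^{c-1}(-x\Pi)^i}{(1-\rho)(1-x^c)},\qquad \nu^2=\frac ca\cdot\frac{1+x^c}{1-x^c}\asymp\frac ca .$$
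The smallest singular value is again $a$, but $\nu^2$ grows only as $1/a$.

**Equal spectra.** Let $c$ be even and $Q=\frac12(I+\mathbf 1\mathbf 1^\top/c-(1-a)zz^\top)$. Take either $z=(e_1-e_2)/\sqrt2$, or $z\perp\mathbf 1$ with entries $\pm1/\sqrt c$. Both choices give symmetric transition matrices with the same eigenvalues, and
$$\nu^2=4c-3+4c\|z\|_\infty^2(a^{-2}-1).$$
For $0<a\le c^{-1/2}$, the two values differ by a factor of order $c$.

## 4 Optimal Transfer Learning with Label Noise

Let $\psi$ be the feature map of the Gaussian kernel $K$ with a fixed bandwidth. After rescaling, $K(y,y')=e^{-\|y-y'\|^2/2}$. Let $\Delta$ be the probability simplex, let $\mathcal W=\{W\in\mathbb R^{d\times d'}:W^\top W=I\}$, and write $\mu_W(F)=\int\psi(W^\top x)\,dF$. The population and empirical losses are
$$D(W,\alpha)=\Big\|\sum_j\alpha_j\mu_W(P_j)-\mu_W(P^T)\Big\|^2\in[0,2],$$
$$\hat D(W,\alpha)=\Big\|\frac1m\sum_i(G\alpha)_{\hat y_i}\psi(W^\top x_i)-\frac1n\sum_i\psi(W^\top x_i^T)\Big\|^2 .$$

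Let $\mathcal V$ be either a single element of $\mathcal W$ or all of $\mathcal W$. By DCIC we mean a global minimizer of $\hat D$ on $\mathcal V\times\Delta$. For $0\le r\le\sqrt2$, the minimax excess loss is
$$\mathcal R(\mathcal V,r)=\inf_{(\hat W,\hat\alpha)}\ \sup\ \mathbb E\Big[D(\hat W,\hat\alpha)-\min_{\mathcal V\times\Delta}D\Big].$$
The infimum is over all estimators with values in $\mathcal V\times\Delta$. The supremum is over all $(P_1,\dots,P_c,P^T)$ with $\min_{\mathcal V\times\Delta}D\le r^2$. Exact conditional invariance corresponds to $r=0$, and $r=\sqrt2$ imposes no restriction.

### 4.1 Fixed Representation

We begin with the setting of Theorem 2 in [1].

**Theorem 1.** *For every invertible $Q$, positive $p$, fixed $W\in\mathcal W$, $m,n\ge1$ and $r\in[0,\sqrt2]$,*
$$\mathcal R(\{W\},r)\asymp\min\Big\{1,\ \frac{r\omega}{\sqrt m}+\frac{\omega^2}m+\frac1n\Big\}.$$
*DCIC attains this rate.*

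The proof is in Appendices A and B. The target exponent in (1) therefore improves from $1/4$ to $1$. The source exponent improves to $1/2$ in general, and to $1$ under exact invariance. No estimator gains more than a constant factor beyond this, whatever the transition matrix.

### 4.2 Learned Representation

We now learn $W$ and $\alpha$ from the same data.

**Theorem 2.** *Let $1\le d'\le d/2$ and*
$$\varepsilon=\frac{\omega+\nu\sqrt d}{\sqrt m}+\sqrt{\frac dn}.$$
*For every invertible $Q$, positive $p$, $m,n\ge1$ and $r\in[0,\sqrt2]$,*
$$\mathcal R(\mathcal W,r)\asymp\min\{1,\ r\varepsilon+\varepsilon^2\}.$$
*DCIC attains this rate.*

The proof is in Appendices A and C. No boundedness or moment condition on $X$ is needed. When $r>0$, learning $W$ also removes the fast target rate of Theorem 1.

### 4.3 Identifying the Target Label Distribution

Call a problem with target label distribution $\alpha^\star$ *$(\delta,\kappa)$-identifiable* if

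1. for some $W^\star\in\mathcal W$, the distribution of $W^{\star\top}X$ given $Y$ is the same in both domains;
2. $D(W,\alpha)\ge\kappa^2$ for all $W\in\mathcal W$ and all $\alpha\in\Delta$ with $\|\alpha-\alpha^\star\|_1\ge\delta$.

This quantifies the conclusion of Theorem 1 in [1]. Indeed, if $D(W,\alpha)=0$ forces $\alpha=\alpha^\star$, then compactness gives some $\kappa>0$ for each $\delta>0$.

**Theorem 3.** *Let $Q$ be invertible, $p$ positive, $1\le d'\le d/2$, $0<\delta\le1/4$ and $0<\kappa\le1$.*

*(a) On every $(\delta,\kappa)$-identifiable problem, DCIC satisfies $P(\|\hat\alpha-\alpha^\star\|_1\ge\delta)\le C\varepsilon^2/\kappa^2$.*

*(b) Suppose $\kappa\le\delta/1000$, and either $m\le10^{-6}\nu^2d/\kappa^2$ or $n\le10^{-6}d/\kappa^2$. Then every estimator has $P(\|\hat\alpha-\alpha^\star\|_1\ge\delta)\ge1/3$ on some $(\delta,\kappa)$-identifiable problem.*

The proof is in Appendices A and D. If $d\ge\log c$, then $\omega^2\le2\nu^2d$. In that case, for $\kappa\le\delta/1000$, the necessary and sufficient sample sizes are
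$$m\asymp\nu^2d/\kappa^2,\qquad n\asymp d/\kappa^2 .$$
Part (b) applies even to estimators that never construct a representation. By comparison, if $W^\star$ is given, Theorem 1 and Markov's inequality show that $m\asymp\omega^2/\kappa^2$ and $n\asymp1/\kappa^2$ suffice.

### 4.4 Discussions

The lower bounds remain valid when $Q$ or $p$ is unknown. The upper bounds remain valid when $p$ is estimated from the noisy label frequencies as in [1]; see the end of Appendix A. They do not cover errors in an estimated $Q$, the deep model, or the computation of a global minimizer. Like (1), Theorems 1 and 2 assume no separation between classes, and such an assumption may permit faster rates.

## 5 Conclusion

We have determined the minimax excess denoising MMD loss for the Gaussian kernel and every known invertible transition matrix, both for a fixed projection and for a learned projection with $d'\le d/2$. The convergence bound of [1] can be improved polynomially, while its estimator is already optimal up to constants. When $d\ge\log c$ and the margin is small, that estimator also identifies the target label distribution from the optimal order of examples.

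## Appendix A: Proofs of the Upper Bounds

Besides symmetrization and the contraction principle, we use the following standard results.

* **Gaussian concentration** [20]. If $f$ is $b$-Lipschitz, then $P(f(g)>\mathbb Ef(g)+u)\le e^{-u^2/2b^2}$ and $\operatorname{Var}f(g)\le b^2$.
* **Sudakov–Fernique** [22]. If $\|a_j-a_{j'}\|\le\|b_j-b_{j'}\|$ for all $j,j'$, then $\mathbb E\max_j\langle g,a_j\rangle\le\mathbb E\max_j\langle g,b_j\rangle$.
* **Majorizing measures** [21]. A finite set $T\subset\mathbb R^m$ has subsets $T_s$ with $|T_s|\le2^{2^s}$ and $\max_{t\in T}\sum_{s\ge0}2^{s/2}\operatorname{dist}(t,T_s)\le C\,\mathbb E\max_{t\in T}\langle g,t\rangle$.
* **Chaos bound** [20, Chapter 11]. For a finite family of symmetric zero-diagonal matrices containing $0$, we have $\mathbb E\max_A|g^\top Ag|\le C\int_0^\infty\log\mathcal N(u)\,du$. Here $\mathcal N$ is the covering number in Frobenius norm.
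* **VC bounds** [22, 23]. Sets defined by one polynomial inequality of degree at most 4 with $V$ real parameters have VC dimension at most $CV$. In $L^2$ of any probability measure, their indicators satisfy $\log\mathcal N(u)\le CV\log(2/u)$ for $0<u\le1$.

We need three lemmas. The first relates the sample to $\omega$ and $\nu$, the second handles the supremum over $W$, and the third combines them.

Let $a_j=(G_{\hat y_ij})_{i\le m}$. Let $N_k$ count the noisy label $k$, and put $\Theta=\max_kN_k/(mq_k)$.

**Lemma A.1.** *(a) We have $\sqrt{2/\pi}\le\omega\le\nu\sqrt{2\log c}$, $\ \mathbb E\max_j|\langle g,t_j\rangle|\le3\omega$, and $\nu\le4\omega$.*

*(b) We have $\max_j\|a_j\|\le\sqrt{m\Theta}\,\nu$ and $\mathbb E_g\max_j|\langle g,a_j\rangle|\le3\sqrt{m\Theta}\,\omega$.*

*(c) If $m\ge\omega^2$, then $\mathbb E\Theta\le C$.*

**Proof.** (a) By (2), the convex hull of the $t_j$ contains each $e_k/\sqrt{q_k}$. Hence
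$$\omega\ge\mathbb E\max_{k\le2}g_k/\sqrt{q_k}=\sqrt{(1/q_1+1/q_2)/(2\pi)}\ge\sqrt{2/\pi}.$$
The upper bound on $\omega$ is the usual Gaussian maximal inequality.

Summing (2) over $k$ shows that the hull also contains the unit vector $t_0=(\sqrt{q_k})_k$. Therefore
$$\max_j|\langle g,t_j\rangle|\le|\langle g,t_0\rangle|+\max_j\langle g,t_j-t_0\rangle+\max_j\langle g,t_0-t_j\rangle .$$
The right side has mean at most $3\omega$. This also gives $\nu\sqrt{2/\pi}\le3\omega$.

(b) For any coefficients $u_j$, we have $\|\sum_ju_ja_j\|^2\le m\Theta\|\sum_ju_jt_j\|^2$. This gives the first claim. For the second, apply Sudakov–Fernique to $\{\pm a_j\}$.

(c) Order $q_1\le\dots\le q_c$. By (a),
$$3\omega\ge\mathbb E\max_{k'\le k}|g_{k'}|/\sqrt{q_{k'}}\gtrsim\sqrt{\log(k+1)/q_k}.$$
Thus $mq_k\ge\log(k+1)/C$. For $u\ge e^2$, the Chernoff bound gives
$$P(\Theta\ge u)\le\sum_ke^{-umq_k}\le\sum_{k\ge1}(k+1)^{-u/C}.$$
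Integrating over large $u$ proves the claim. ∎

**Lemma A.2.** *For any $x_1,\dots,x_m\in\mathbb R^d$ and $a\in\mathbb R^m$,*
$$\mathbb E\sup_{W\in\mathcal W}\Big\|\sum_ia_ig_i\psi(W^\top x_i)\Big\|^2\le Cd\|a\|^2 .$$

**Proof.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^5$, and put
$$\Omega(s)=\mathbb E\cos(s\theta_1)=3(\sin s-s\cos s)/s^3 .$$
This function is smooth, tends to zero, and has derivative $O(s^{-2})$. So $\int_0^\infty|\Omega'|<\infty$.

Let $\Gamma$ be an independent $d'\times5$ standard Gaussian matrix. Since $\Gamma\theta\sim N(0,I)$,
$$e^{-\|W^\top x\|^2/2}=\mathbb E_\Gamma\,\Omega(\|\Gamma^\top W^\top x\|)=-\mathbb E_\Gamma\int_0^\infty\Omega'(s)\,\mathbf 1\{\|\Gamma^\top W^\top x\|\le s\}\,ds .$$
Let $\mathcal F$ consist of the functions $\mathbf 1\{\|A^\top x\|^2\le1\}$ with $A\in\mathbb R^{d\times5}$. By the last display, the supremum in the lemma is at most
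$$C\sup_{f\in\mathcal F}\Big|\sum_{i,i'}a_ia_{i'}g_ig_{i'}f(x_i-x_{i'})\Big| .$$

The diagonal terms have mean $\|a\|^2$. The off-diagonal matrices for $f$ and $f'$ are at Frobenius distance at most $\|a\|^2\|f-f'\|_{L^2}$, where the underlying probability measure puts mass $a_i^2a_{i'}^2/\|a\|^4$ on $x_i-x_{i'}$. The class $\mathcal F$ has $5d$ parameters. By the chaos and VC bounds, the off-diagonal part contributes at most $C\|a\|^2\int_0^1d\log(2/u)\,du\le Cd\|a\|^2$. ∎

Define the uniform errors
$$E_S=\sup_{W\in\mathcal V}\max_j\Big\|\frac1m\sum_iG_{\hat y_ij}\psi(W^\top x_i)-\mu_W(P_j)\Big\|,$$
$$E_T=\sup_{W\in\mathcal V}\Big\|\frac1n\sum_i\psi(W^\top x_i^T)-\mu_W(P^T)\Big\| .$$
Then $|\sqrt{\hat D}-\sqrt D|\le E_S+E_T$ on $\mathcal V\times\Delta$. Put $\ell=1$ if $\mathcal V$ is a singleton, and $\ell=C\sqrt d$ if $\mathcal V=\mathcal W$.

**Lemma A.3.** *If $m\ge\omega^2$, then $\mathbb EE_S^2\lesssim(\omega^2+\ell^2\nu^2)/m$ and $\mathbb EE_T^2\lesssim\ell^2/n$.*

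**Proof.** Condition on the source sample, and set
$$Z(a)=\sup_{W\in\mathcal V}\Big\|\sum_ia_ig_i\psi(W^\top x_i)\Big\|.$$
This is a seminorm in $a$ and is $\|a\|$-Lipschitz in $g$. Also $\mathbb E_gZ(a)^2\le\ell^2\|a\|^2$, by direct computation for a singleton and by Lemma A.2 otherwise. The same bound for the target sample, with $a=\mathbf 1$, gives the claim for $E_T$ after symmetrization.

Apply the majorizing measure theorem to $T=\{a_1,\dots,a_c\}$. Let $s_0\ge0$ be minimal with $2^{s_0}\ge\ell^2$. For $s\ge s_0$ and any $a$, concentration gives
$$P\big(Z(a)>(1+u)2^{s/2}\|a\|\big)\le e^{-u^22^{s-1}} .$$
Apply this at level $s_0$ to all $a\in T_{s_0}$, and at each level $s>s_0$ to all $a\in T_s-T_{s-1}$. There are at most $2^{2^{s+1}}$ vectors at level $s$. For $u\ge3$, the total failure probability is at most $2e^{-u^2/4}$.

Outside this event, telescoping along nearest points in the sets $T_s$ yields
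$$\max_jZ(a_j)\le C(1+u)\Big(\ell\max_j\|a_j\|+\mathbb E_g\max_j\langle g,a_j\rangle\Big).$$
By Lemma A.1(b), $\mathbb E_g\max_jZ(a_j)^2\lesssim m\Theta(\ell^2\nu^2+\omega^2)$. Symmetrization gives $\mathbb EE_S^2\lesssim m^{-2}\,\mathbb E\max_jZ(a_j)^2$, and Lemma A.1(c) finishes the proof. ∎

All three upper bounds are trivial if $m<\omega^2$, so assume $m\ge\omega^2$.

**Proof of the upper bound in Theorem 1.** Let $y$ and $\bar y$ be the values of $\sum_j\alpha_j\mu_W(P_j)-\mu_W(P^T)$ at $\hat\alpha$ and at a population minimizer. The excess loss is $\mathcal E=\|y\|^2-\|\bar y\|^2$. Since $\bar y$ has minimal norm in a convex set containing $y$, we have $\|y-\bar y\|^2\le\mathcal E$.

Let $w$ be the error of the empirical target embedding, so that $\|w\|=E_T$. Empirical optimality gives $\|y-w\|\le\|\bar y-w\|+2E_S$. Squaring,
$$\mathcal E\le2\sqrt{\mathcal E}\,E_T+4E_S(r+E_T)+4E_S^2 .$$
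Hence $\mathcal E\le8rE_S+12E_S^2+8E_T^2$. Now apply Lemma A.3 with $\ell=1$, and use $\nu\le4\omega$. ∎

**Proof of the upper bounds in Theorems 2 and 3.** Put $E=E_S+E_T$. Lemma A.3 gives $\mathbb EE^2\lesssim\varepsilon^2$, and empirical optimality gives
$$\sqrt{D(\hat W,\hat\alpha)}\le\sqrt{\min D}+2E .$$
The excess loss is therefore at most $4rE+4E^2$. On a $(\delta,\kappa)$-identifiable problem $\min D=0$, so an error of at least $\delta$ forces $2E\ge\kappa$. Markov's inequality concludes. ∎

**Estimated source priors.** Let $\hat p$ solve $Q^\top\hat p=(N_k/m)_k$, so that $\hat p_j/p_j=\frac1m\sum_iG_{\hat y_ij}$. Then $E_0=\max_j|\hat p_j/p_j-1|$ equals $E_S$ for a constant feature map. Hence $\mathbb EE_0^2\lesssim\omega^2/m$. If $E_0\le1/2$, using $\hat p$ replaces $E_S$ by at most $2(E_S+E_0)$. The opposite event has probability at most $C\omega^2/m$. All the upper bounds are preserved.

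## Appendix B: Proof of the Lower Bound in Theorem 1

From here on, relabel the classes so that $\|t_1\|=\nu$, and put
$$z=t_1/\nu^2,\qquad h_j^\circ=\langle z,t_j\rangle .$$
Then $\|z\|=1/\nu$, $h_1^\circ=1$ and $|h_j^\circ|\le1$.

For $|u|\le1/2$, let $B_u=(\frac12+u)\delta_0+(\frac12-u)N(0,3I_d)$, where $\delta_0$ is the point mass at the origin. If $P_j=B_{h_j}$ and $P^T=B_u$, then for every $W\in\mathcal W$,
$$D(W,\alpha)=\varrho\,(u-\langle\alpha,h\rangle)^2,\qquad \varrho=1-2\cdot4^{-d'/2}+7^{-d'/2}\in[\tfrac14,1].$$
Since $D$ does not depend on $W$, the bounds in this appendix also apply to $\mathcal R(\mathcal W,r)$.

**Step 1: the terms $\nu^2/m$ and $1/n$.** Let $\lambda=\min\{1,\nu/\sqrt m\}/32$ and $\lambda'=1/(32\sqrt n)$. For $b=\pm1$, take
$$h_1=\tfrac14+b\lambda,\qquad h_j=-\tfrac14+b\lambda h_j^\circ\ \ (j\ge2),\qquad u=\tfrac18-b\lambda' .$$
Since $h_2\le u\le h_1$, both problems have $\min D=0$. The average of their losses at $\alpha$ is
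$$\varrho\big[(\alpha_1/2-3/8)^2+(\lambda\langle\alpha,h^\circ\rangle+\lambda')^2\big]\ge\varrho(\lambda+\lambda')^2/16 .$$
To see this, use the first square when $\alpha_1\le5/8$. Otherwise use $\langle\alpha,h^\circ\rangle\ge2\alpha_1-1\ge1/4$.

All mixing weights lie in $[1/8,7/8]$, where $\mathrm{KL}(B_u\|B_{u'})\le10(u-u')^2$. By (2), the divergence between the two data distributions is at most $40(m\lambda^2/\nu^2+n\lambda'^2)<1/2$. Their total variation distance is thus at most $1/2$. Le Cam's two-point argument gives
$$\mathcal R\gtrsim\min\{1,\nu^2/m\}+1/n .$$

**Step 2: a Gaussian prior.** The minimax risk is nonincreasing in $m$, and $\lceil\omega^2\rceil\le3\omega^2$. So it suffices to treat $m\ge\omega^2$.

Let $s=1/(C_0\sqrt m)$, with a universal constant $C_0\ge1600$ chosen below. Draw $g\sim N(0,I_c)$. Let $\theta_k$ be $sg_k/\sqrt{q_k}$ clipped to $[-1/4,1/4]$. Generate the noisy labels from $q$, and draw $x_i\sim B_{\theta_{\hat y_i}}$. The target distribution is $B_u$ for a nonrandom $u$.

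Put
$$M=\max_j\langle g,t_j\rangle,\qquad \bar M=\max_j|\langle g,t_j\rangle|,\qquad \mathcal G=\{\bar M\le200\omega\}.$$
Lemma A.1 and concentration give $P(\mathcal G^c)\le3/200$ and $\mathbb E\bar M^2\le9\omega^2+\nu^2\le25\omega^2$.

On $\mathcal G$ we have $s\bar M\le1/8$. By (2), no clipping then occurs, and the data come from the valid problem $P_j=B_{h_j}$ with $h_j=s\langle g,t_j\rangle$. The worst-case risk of an estimator is at least its expected excess loss restricted to those $g\in\mathcal G$ for which $\min D\le r^2$.

Fix an estimator, and put $\hat t=\sum_j\hat\alpha_jt_j$ and $V=\langle g,\hat t\rangle$. We claim that every Lipschitz $\varphi:\mathbb R\to[0,1]$ satisfies
$$\mathbb E[V\varphi(V)]\le\nu^2\operatorname{Lip}(\varphi)+\omega/32 . \tag{B.1}$$

Let $\sigma_i=1$ if $x_i=0$, and $\sigma_i=-1$ otherwise. The likelihood is proportional to $\mathcal L(g)=\prod_i(\frac12+\sigma_i\theta_{\hat y_i})$. Almost everywhere,
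$$\langle\nabla\log\mathcal L,t_j\rangle=s\langle\zeta,a_j\rangle,\qquad \zeta_i=\frac{\sigma_i\,\mathbf 1\{\theta_{\hat y_i}\text{ is not clipped}\}}{1/2+\sigma_i\theta_{\hat y_i}} .$$
Given $g$ and the labels, the $\zeta_i$ are independent, centered, and bounded by 4. Symmetrization, contraction and Lemma A.1(b,c) give $\mathbb E\max_j|\langle\zeta,a_j\rangle|\le C\sqrt m\,\omega$.

For fixed data, $\hat t$ does not depend on $g$. Integrating by parts in $g$ and then integrating over the data, we get
$$\mathbb E[V\varphi(V)]=\mathbb E\big[\|\hat t\|^2\varphi'(V)\big]+\mathbb E\big[\varphi(V)\langle\nabla\log\mathcal L,\hat t\rangle\big]\le\nu^2\operatorname{Lip}(\varphi)+C\omega/C_0 .$$
A large enough $C_0$ gives (B.1).

**Step 3: the term $\omega^2/m$.** If $\omega<12\nu$, Step 1 suffices. Otherwise take $u=s\omega/2$, and let $\varphi(y)$ be $4y/\omega$ clipped to $[0,1]$. By (B.1) and Chebyshev's inequality,
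$$P(V\ge\omega/4)\le\frac{16\nu^2}{\omega^2}+\frac18\le\frac19+\frac18,\qquad P(M<\omega/2)\le\frac{4\nu^2}{\omega^2}\le\frac1{36}.$$
So with probability at least $1/2$, the event $\mathcal G$ holds and
$$\langle\hat\alpha,h\rangle=sV<u/2<u\le\max_jh_j .$$
On this event $\min D=0$, while the estimator has loss at least $\varrho u^2/4$. Thus $\mathcal R\gtrsim\omega^2/m$.

**Step 4: the term $r\omega/\sqrt m$.** If $r<1600s\omega$, Step 3 suffices. Otherwise take $u=r/4$, so that $s\bar M\le u/2$ on $\mathcal G$. There $\min D=\varrho(u-sM)^2\le r^2$, and the excess loss is
$$\varrho s(M-V)(2u-sM-sV)\ge\varrho su(M-V).$$
Taking $\varphi=1$ in (B.1), and using $0\le M-V\le2\bar M$, we obtain
$$\mathbb E[(M-V)\mathbf 1_{\mathcal G}]\ge\frac{31}{32}\omega-\frac{2\,\mathbb E\bar M^2}{200\,\omega}\ge\frac\omega2 .$$
Hence $\mathcal R\gtrsim r\omega/\sqrt m$. Steps 1, 3 and 4 together prove the lower bound. ∎

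## Appendix C: Proof of the Lower Bound in Theorem 2

We first build a perturbation that hides an invariant direction. Let $d_0=d-d'+1$, so that $d_0-1\ge d/2$. Let $L$ be large, and let $N$ be the centered Gaussian distribution with covariance $L^2I$ on $\operatorname{span}(e_1,\dots,e_{d_0})$. Put $J=\delta_0-N$.

By counting dimensions, the column space of any $W\in\mathcal W$ contains a unit vector of this span. Integrating along that vector gives
$$\int K(W^\top x,y)\,dN(x)\le1/L\qquad\text{for all }W\in\mathcal W,\ y\in\mathbb R^{d'}. \tag{C.1}$$

Let $U$ be the distribution of
$$x=\tfrac12L\sqrt{d_0}\;\xi\,(e_l-\sigma e_{l'}).$$
Here $\xi\sim N(0,1)$, the sign $\sigma$ is uniform, and the pair $l<l'\le d_0$ is uniform, all independently. Almost surely $x$ determines $(l,l',\sigma)$. For $v\in\{\pm1\}^{d_0}$, define
$$\chi_v(x)=\sigma v_lv_{l'},\qquad R_v=2\chi_vU=U(\cdot\mid\chi_v=1)-U(\cdot\mid\chi_v=-1).$$

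Let $W_v\in\mathcal W$ have columns $v/\sqrt{d_0},e_{d_0+1},\dots,e_d$. The first coordinate of $W_v^\top x$ is $0$ if $\chi_v=1$, and $\pm L\xi$ otherwise. The other coordinates vanish. Consequently,
$$R_v\text{ and }J\text{ have the same image under }W_v^\top. \tag{C.2}$$

Now let $B=(U+\delta_0+N)/3$ and $u=r/6$. Consider two families of problems indexed by $v$.

| Hidden in | $\lambda$ | $P_j$ | $P^T$ |
|---|---|---|---|
| source | $\frac1{16}\min\{1,\nu\sqrt{d/m}\}$ | $B+\lambda h_j^\circ R_v$ | $B+(\lambda+u)J$ |
| target | $\frac1{16}\min\{1,\sqrt{d/n}\}$ | $B-(\lambda+u)J$ | $B-\lambda R_v$ |

These are probability measures because $2\lambda\le1/3$ and $\lambda+u\le1/3$. In both families,
$$P^T-\sum_j\alpha_jP_j=(\lambda+u)J-\lambda\beta R_v,$$
where $\beta=\langle\alpha,h^\circ\rangle$ in the first and $\beta=1$ in the second. Taking $W=W_v$ and $\alpha=e_1$, (C.2) gives
$$\min D\le u^2\big(1-2(1+L^2)^{-1/2}+(1+2L^2)^{-1/2}\big)\le u^2\le r^2 .$$

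For arbitrary $(W,\alpha)$, take the inner product with the unit vector $\psi(0)$. By (C.1),
$$\sqrt{D(W,\alpha)}\ge(\lambda+u)(1-1/L)-\lambda\binom{d_0}2^{-1}\sum_{l<l'}f_{ll'}v_lv_{l'} . \tag{C.3}$$
Here $f_{ll'}$ is $\beta$ times the difference between the means of $K(W^\top x,0)$ under $U$ given $(l,l',+1)$ and given $(l,l',-1)$. It lies in $[-1,1]$ and depends only on $(W,\alpha)$.

Draw $v$ uniformly, and compare the data distribution with the one obtained by deleting the $R_v$ term. The measures $U,\delta_0,N$ are mutually singular.

In the first family, (2) shows that one source example with noisy label $k$ has likelihood ratio $1+6\lambda\chi_vz_k/\sqrt{q_k}$ on the component $U$, and $1$ elsewhere. Its $\chi^2$ divergence is $12\lambda^2/\nu^2$. In the second family, one target example has $\chi^2$ divergence $12\lambda^2$. Since $\mathrm{KL}\le\chi^2$, in either case the mutual information satisfies
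$$I(v;\text{data})\le12d/256\le(d_0-1)/8 .$$

For fixed $l$, the signs $v_lv_{l'}$ with $l'\ne l$ are independent. Hence $\sum_{l'\neq l}I(v_lv_{l'};\text{data})\le I(v;\text{data})$, and the average information per pair is at most $1/8$.

Evaluate $f_{ll'}$ at any estimator. Pinsker's inequality gives
$$\mathbb E[f_{ll'}v_lv_{l'}]\le\sqrt{2I(v_lv_{l'};\text{data})}.$$
By concavity, the average over pairs is at most $1/2$. For large $L$, (C.3) yields $\mathbb E\sqrt{D(\hat W,\hat\alpha)}\ge u+\lambda/4$. Therefore
$$\mathcal R(\mathcal W,r)\ge(u+\lambda/4)^2-u^2\gtrsim r\lambda+\lambda^2 .$$
The two choices of $\lambda$, together with Appendix B, give the three parts of $\varepsilon$. ∎

## Appendix D: Proof of Theorem 3(b)

We keep $U,N,J,R_v,W_v$ from Appendix C. We construct problems with two different target priors, verify their margin, and show that the data cannot distinguish the priors.

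**Step 1: construction.** Let $H$ be the distribution of $L\sqrt{d_0}\,\xi e_1$. It has the same image as $N$ under every $W_v^\top$. For a measure $F$, let $F^{(a)}$ be its translate by $o_a=aL^2\sqrt{d_0}\,e_1$. Put
$$\lambda=7\kappa,\qquad\gamma=\lambda/\delta,\qquad B=\frac1{12}\sum_{a=1}^3(U+\delta_0+N)^{(a)} .$$
Then $\gamma\le1/50$ and $\lambda\le1/200$, and $B$ has mass $3/4$. Let $A_1=0$, $A_2=\gamma J^{(2)}$, and $A_j=\gamma J^{(3)}$ for $j\ge3$.

For $b\in\{0,1\}$, define
$$\alpha^b=e_1+(1-b)\delta(e_2-e_1),\qquad h^b=h^\circ/\langle\alpha^b,h^\circ\rangle .$$
The denominator is at least $1-2\delta\ge1/2$, so $|h^b_j|\le2$. Write $\tilde R=R_v^{(1)}+bR_v^{(2)}$ and $\tilde J=J^{(1)}+J^{(2)}$. Use the first family below if the assumption on $m$ holds, and the second otherwise.

| Hidden in | $P_j$ | $P^T$ |
|---|---|---|
| source | $B+N/4+A_j+\lambda h_j^b\tilde R$ | $B+H/4+\lambda\tilde J$ |
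| target | $B+N/4+A_j-\lambda\tilde J$ | $B+H/4-\lambda\tilde R$ |

These are probability measures because $4\lambda$ and $\gamma+\lambda$ are below $1/12$. Let $\alpha_+=\sum_{j\ge3}\alpha_j$. In both families, $F_\alpha=\sum_j\alpha_jP_j-P^T$ equals
$$\tfrac14(N-H)+\lambda\beta\big(R_v^{(1)}+bR_v^{(2)}\big)-\lambda J^{(1)}+(\gamma\alpha_2-\lambda)J^{(2)}+\gamma\alpha_+J^{(3)}, \tag{D.1}$$
with $\beta=\langle\alpha,h^b\rangle$ in the first and $\beta=1$ in the second.

At $\alpha=\alpha^b$ we have $\beta=1$ and $\gamma\alpha_2=\lambda(1-b)$. By (C.2), the image of (D.1) under $W_v^\top$ is then zero.

Draw the target label from the posterior of the class given $W_v^\top X$, computed under the mixture $\sum_j\alpha_j^bP_j$. The target label distribution is then $\alpha^b$, and $W_v$ is conditionally invariant. For classes of zero target mass, we take the source conditional.

**Step 2: the margin.** Fix $W\in\mathcal W$. For $a=0,1,2,3$, let
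$$Z_a(F)=\int K(W^\top x,W^\top o_a)\,dF(x).$$
Then $|Z_a(F_\alpha)|\le\sqrt{D(W,\alpha)}$.

Suppose first that $L\sqrt{d_0}\,\|W^\top e_1\|\le1$. Then $Z_0(H)\ge1/\sqrt2$ and $Z_0(N)\le1/L$. Both $R_v$ and $J$ are differences of two probability measures, so the remaining terms of (D.1) contribute at most $6\lambda+\gamma\le1/20$. For large $L$, this gives $\sqrt D\ge1/10\ge\kappa$.

Otherwise, the points $W^\top o_a$ are at mutual distance at least $L$. For any vectors $y\neq0$ and $w$,
$$\mathbb Ee^{-\|y+\xi w\|^2/2}\le\frac1{\sqrt{1+\|w\|^2}}\exp\Big(-\frac{\|y\|^2}{2(1+\|w\|^2)}\Big)\le\frac1{\|y\|}.$$
Each of $\delta_0$, $H$ and $U(\cdot\mid\chi_v=\pm1)$ is a mixture of distributions of the form $\xi x_0$ with $x_0$ fixed. Together with (C.1), this shows that a term of (D.1) centered at $o_{a'}$ contributes $O(1/L)$ to $Z_a$ whenever $a\ne a'$. Also $Z_0(J)=1+O(1/L)$.

Put $\phi=\beta Z_0(R_v)$. Up to errors $O(1/L)$, uniformly in $W,\alpha,v$,
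$$Z_1(F_\alpha)=\lambda(\phi-1),\qquad Z_2(F_\alpha)=\lambda(b\phi-1)+\gamma\alpha_2,\qquad Z_3(F_\alpha)=\gamma\alpha_+ .$$
In particular, $Z_2(F_\alpha)-bZ_1(F_\alpha)=\gamma(\alpha_2-\alpha_2^b)+O(1/L)$. It follows that
$$\gamma\|\alpha-\alpha^b\|_1\le2\gamma\big(|\alpha_2-\alpha_2^b|+\alpha_+\big)\le6\sqrt D+O(1/L).$$
If $\|\alpha-\alpha^b\|_1\ge\delta$, the left side is at least $7\kappa$, so $\sqrt D\ge\kappa$ for large $L$. Every constructed problem is therefore $(\delta,\kappa)$-identifiable.

**Step 3: indistinguishability.** Let $\mathbb P_b$ be the data distribution averaged over uniform $v$. Let $\mathbb P_*$ be the distribution obtained by deleting $\tilde R$. It depends on neither $v$ nor $b$.

Consider the first family. Each $U^{(a)}$ is singular with respect to all the other components. By (2), one source example with noisy label $k$ has likelihood ratio
$$\mathcal L_v=1+\frac{24\lambda z_k}{\sqrt{q_k}\,\langle\alpha^b,h^\circ\rangle}\,\chi_v(x-o_a)$$
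on $U^{(a)}$ for $1\le a\le1+b$, and $\mathcal L_v=1$ elsewhere. Hence, for some $0\le\eta\le384\lambda^2/\nu^2$,
$$\mathbb E_*[\mathcal L_v\mathcal L_{v'}]=1+\eta\,\frac{\langle v,v'\rangle^2-d_0}{d_0(d_0-1)} .$$
The assumption on $m$ gives $\tau:=m\eta/(d_0-1)\le768\cdot49\cdot10^{-6}<1/20$.

For independent uniform $v,v'$, the variable $\langle v,v'\rangle/\sqrt{d_0}$ is subgaussian with variance proxy 1. Thus
$$1+\chi^2(\mathbb P_b\|\mathbb P_*)\le\mathbb Ee^{\tau\langle v,v'\rangle^2/d_0}\le(1-2\tau)^{-1/2}<1+\tfrac19 .$$
The second family obeys the same bound, with $n$ in place of $m$ and $\eta\le96\lambda^2$.

It follows that $\mathrm{TV}(\mathbb P_b,\mathbb P_*)\le1/6$ for each $b$, and so $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/3$. Since $\|\alpha^0-\alpha^1\|_1=2\delta$, the two events $\{\|\hat\alpha-\alpha^b\|_1<\delta\}$ are disjoint. The two failure probabilities therefore sum to at least $2/3$. For some $b$ and $v$, the failure probability is at least $1/3$. ∎
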